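# Deep equilibrium kernel updates hold on all inputs for exponentially long, even when activations jump

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsuchida & Ong (2023) showed that stochastic gradient descent (SGD) on latent features induces a deterministic kernel recursion, the deep equilibrium kernel (DEK). Their theorem is asymptotic and concerns one pair of inputs and a fixed number of iterations. We prove a finite-dimensional version that holds simultaneously on a continuum of inputs, for a range of step sizes and aspect ratios, without assuming that the recursion is a contraction. The error depends on expansion between the jumps of the activation functions, and not on the jumps themselves. For the ReLU link, whose kernel map has infinite slope, the update rule holds for $T\le e^{cd}$ iterations with error $O(\sqrt{\log(Td)/d})$, where $d$ is the data dimension. The same bound holds for the DEK on equal or separated inputs, and both the rate and the horizon are optimal. Over all pairs of inputs, the DEK is accurate at iteration $t$ if and only if $\log_2\log d-t\to\infty$. We also prove that the ReLU DEK has a limit, and that this limit is discontinuous on the diagonal.

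## 1 Implicit kernels, finite features and long runs of SGD

A deep equilibrium model computes its features by running an iteration to convergence (Bai et al., 2019). Tsuchida & Ong (2023), abbreviated TO below, obtained a kernel counterpart by taking the iteration to be SGD on an $m$-dimensional latent variable that explains $d$-dimensional data. Their Theorem 4 gives a deterministic update for the inner product of two features when $d\to\infty$, $d/m\to0$, and the step size asymptotically cancels the previous iterate. Their Corollary 5 gives a fixed point if this update is a contraction. Their Theorem 8 bounds the error of one step started at that fixed point.

An equilibrium kernel is a function on a whole input space, reached after many iterations. A limit for a fixed pair and a fixed iteration does not say that one run of SGD produces this function.

The difficulty is greatest for the ReLU link, which TO use in their regression benchmarks. The gradient contains a step function, so the features are discontinuous in the input and the kernel update is not Lipschitz. TO leave open whether this update is a contraction.

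### 1.1 Our contribution: a uniform update rule and its lifetime

**Updates in feature space.** For an input $x\in\mathbb X$, let $y_x\in\mathbb R^d$ be the vector of sufficient statistics of its data. The exponential family and link function determine two activations $\rho,\sigma$. Put $f(y,a)=y\rho(a)-\sigma(a)$, applied coordinatewise. With regularisation $\lambda$ and step size $\hat\eta_t\sqrt{d/m}$, the iteration of TO is

$$\psi_x^{t+1}=(1-\lambda\hat\eta_t)\psi_x^t+\frac{\hat\eta_t}{\sqrt{dm}}V_t^\top f(y_x,V_t\psi_x^t).\tag{1}$$

The $d\times m$ matrices $V_t$ are independent, standard Gaussian and shared by all inputs. The finite feature kernel is $\overline\Psi^t_{xx'}=\langle\psi_x^t,\psi_{x'}^t\rangle$.

**Updates in kernel space.** We ask for how long $\overline\Psi^t$ obeys a deterministic update at all inputs at once, and for how long it stays close to the exact solution $\Psi^t$ of that update.

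**Theorems 1 and 2 (informal).** *Suppose the inputs form an $l$-dimensional set and the deterministic feature lengths are stable. Let $\tau$ count the iterations, among the first $T$, at which (1) fails to contract small perturbations when jumps are ignored. Then the update rule holds at all inputs and all these iterations with error of order $\sqrt{l(\tau+\log(Td))/d}$. So does $\overline\Psi^t\approx\Psi^t$, for equal or separated inputs. For the ReLU link, $\tau=0$ throughout the stable range of parameters, and the separation is needed from about iteration $\log_2\log d$ onwards.*

The main device is a random branching cover. Each element of the cover follows a small set of inputs, and splits when a preactivation comes close to a jump. Splits separate nearby trajectories, but they are so rare that the cover barely grows.

## 2 Background

### 2.1 Lengths, correlations and fixed points

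Poole et al. (2016) split the kernel recursion of a wide network into a length map and a correlation map. They call it chaotic when the correlation map has slope greater than one at correlation one. Daniely et al. (2016) study the correlation map through Hermite expansions, and Joudaki & Hofmann (2024) prove global attraction for networks without input injection. We combine the Hermite expansion with the classical fact that a holomorphic map into a smaller disc contracts the hyperbolic metric (Earle & Hamilton, 1970).

### 2.2 Finite-dimensional guarantees

Deterministic one-step descriptions of iterations with fresh Gaussian batches are well established (Chandrasekher et al., 2021; Arnaboldi et al., 2024). Our formula (2) and Lemma 4 are of this kind. The new step is to make them hold for all the trajectories together.

For feedforward ReLU networks, Buchanan et al. (2021) and Matzberger & Prochno (2026) obtain control that is uniform over inputs, with width exceeding depth. Gao et al. (2023) exchange the depth and width limits in weight-tied equilibrium models, for fixed inputs and weights small enough to make the feature update a contraction. These works use Lipschitz activations. For an activation with a jump, continuity gives no way to pass from a net of inputs to their neighbours.

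### 2.3 Discontinuous activations

Bietti & Bach (2021) show that each layer of a step-activation kernel halves its regularity exponent. This is the origin of the exponent $2^{-t}$ below. The coexistence of infinitesimal stability with instability to finite perturbations is known in physics as stable chaos. The flux tubes of Monteforte & Wolf (2011) and Keup et al. (2021) are a heuristic counterpart of our cover.

Contraction between jumps does not by itself bound the number of trajectories, since piecewise contractions can have positive entropy (Catsigeras et al., 2011). We count activation patterns in expectation, in the spirit of Hanin & Rolnick (2019).

### 2.4 Notation

We write $\hat\phi=\phi/\|\phi\|$ for a nonzero vector $\phi$. The derivative $\dot f=\partial_af$ is always the pointwise derivative away from breakpoints, with no Dirac masses. Positive constants $c,C$ may change from line to line. They depend only on $\rho$, $\sigma$ and the number $B$ in our assumptions. In Theorem 1 and Proposition 3 they may depend on the fixed model parameters.

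## 3 Main results

We define the update rule in § 3.1, treat the ReLU link in § 3.2 and state the general theorem in § 3.3. In § 3.4 we show that its dependence on expansion is necessary.

### 3.1 Setup

We condition on the data and the initial features, which are independent of the $V_t$.

**The update rule.** Choose nominal step sizes $\eta_t$, an aspect ratio $\gamma\ge0$, a mean function $\mu_x$, and a kernel $K_{xx'}$ for which $\widetilde K_{xx'}=K_{xx'}-\mu_x\mu_{x'}$ is positive semidefinite. Their mismatch with the finite model is

$$\varkappa=\sup_{x,x'}\Big|\frac{\langle y_x,y_{x'}\rangle}d-K_{xx'}\Big|+\sup_x\Big|\frac{\langle y_x,\mathbf 1\rangle}d-\mu_x\Big|+\big|\sqrt{d/m}-\sqrt\gamma\big|+\sup_{t<T}|\hat\eta_t-\eta_t|.$$

Using the empirical values gives $\varkappa=0$.

Let $\mathsf y,\mathsf y'$ be random variables with means $\mu_x,\mu_{x'}$ and second moments given by $K$. Independently, let $Z,Z'$ be standard Gaussians with correlation $z$. For $s,s'>0$ define

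$$b_{t,x}(s)=(1-\lambda\eta_t)s+\eta_t\sqrt\gamma\,\mathbb E[Zf(\mathsf y,sZ)],$$

$$G_t(s,s',z;x,x')=b_{t,x}(s)\,b_{t,x'}(s')\,z+\eta_t^2\,\mathbb E[f(\mathsf y,sZ)f(\mathsf y',s'Z')].\tag{2}$$

For a kernel $\Phi$, we write $G_t(\Phi;x,x')$ for (2) at $s^2=\Phi_{xx}$, $s'^2=\Phi_{x'x'}$ and $z=\Phi_{xx'}/(ss')$. The DEK is given by

$$\Psi^0=\overline\Psi^0,\qquad \Psi^{t+1}_{xx'}=G_t(\Psi^t;x,x').$$

When $\gamma=0$ and $\eta_t=1/\lambda$, we have $b=0$. Expanding the product in (2) then gives the four-term rule derived by TO.

**Lengths and expansion.** The lengths $s_t(x)=(\Psi^t_{xx})^{1/2}$ satisfy $s_{t+1}=\ell_{t,x}(s_t)$. Dropping indices, and evaluating $f$ and $\dot f$ at $(\mathsf y,sZ)$, the length map and two expansion rates are

$$\begin{aligned}
\ell(s)^2&=b(s)^2+\eta^2\mathbb Ef^2,\\
\chi(s)&=(1-\lambda\eta+\eta\sqrt\gamma\,\mathbb E\dot f)^2+\eta^2\mathbb E\dot f^2,\\
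\ell(s)\,\omega(s)&=b(s)\big(1-\lambda\eta+\eta\sqrt\gamma\,\mathbb E[Z^2\dot f]\big)+\eta^2\mathbb E[Zf\dot f].
\end{aligned}$$

Here $\chi$ governs perturbations orthogonal to the feature, and $\omega$ governs their radial component. If the activations have no jump away from zero, then $\omega=\ell'$.

**Assumptions.** Fix $B\ge2$, $d\ge3$ and a horizon $T\ge1$.

**Assumption 1.** *There are finitely many breakpoints such that, on each complementary interval, $\rho$ and $\sigma$ have bounded Lipschitz derivatives. The function $\rho$ is not almost everywhere zero.*

**Assumption 2.** *We have $d\le Bm$, $\lambda,\gamma\in[0,B]$ and $\eta_t,\hat\eta_t\in[1/B,B]$. For every $x$, we have $K_{xx}\le B$, $\|y_x\|_4^4\le Bd$ and $\|y_x\|_\infty^2\le B\log d$.*

**Assumption 3.** *For some $l\ge1$ and every $\epsilon\in(0,1)$, there is a set of at most $(d/\epsilon)^l$ inputs such that each $x\in\mathbb X$ satisfies $\|y_x-y_{x_0}\|+\|\psi^0_x-\psi^0_{x_0}\|\le\epsilon$ for some $x_0$ in the set.*

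**Assumption 4.** *For every $x$, we have $s_t(x)\in[1/B,B]$ for $t\le T$, and $|\ell'_{t,x}(s_t(x))|\le1-1/B$ for all but at most $B$ values of $t<T$.*

Assumption 4 concerns only a scalar recursion. Its derivative condition is vacuous for $T\le B$. With $B$ large enough, it holds for every $T$ if the lengths converge, uniformly in $x$, to uniformly stable fixed points.

### 3.2 ReLU inverse link and Gaussian likelihood

Let $\rho$ be the Heaviside function and $\sigma=\mathrm{ReLU}$. We take the data map of TO's benchmarks, at unit scale, on the unit sphere $\mathbb X\subset\mathbb R^l$ with $l\ge2$ fixed:

$$y_x=\mathrm{ReLU}(Qx),\qquad\psi_x^0=(x,0,\dots,0).\tag{3}$$

Here $Q$ is a $d\times l$ standard Gaussian matrix. Its population moments are $\mu_x=1/\sqrt{2\pi}$ and $K_{xx'}=J(\arccos\langle x,x'\rangle)/(2\pi)$, where $J(\theta)=\sin\theta+(\pi-\theta)\cos\theta$ (Cho & Saul, 2009).

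Let $\hat\eta_t=\eta_t=\eta$. With $\theta=\arccos z$, the update is

$$G=b(s)b(s')z+\frac{\eta^2}{2\pi}\Big(K_{xx'}(\pi-\theta)-\frac{(s+s')(1+z)}2+ss'J(\theta)\Big).$$

If $x'\ne-x$, it has infinite slope at $z=1$. The kernel update is therefore not a contraction in any norm. On the other hand,

$$\chi=(1-\lambda\eta-\eta\sqrt\gamma/2)^2+\eta^2/2$$

is a finite constant, equal to $1/(2\lambda^2)$ in the regime of TO. If $\chi>1$, large initial lengths diverge, so we consider $\chi<1$.

**Theorem 1.** *Let $(\eta,\lambda,\gamma)$ stay in a compact subset of $\{\eta>0,\ \lambda\ge0,\ \gamma\ge0,\ \chi<1\}$, and suppose $|\sqrt{d/m}-\sqrt\gamma|=O(d^{-1/2})$. Then (a) holds, and each of (b)–(d) holds with probability tending to one as $d\to\infty$.*

*(a) The limit $\Psi_{xx'}=\lim_t\Psi^t_{xx'}$ exists for all $x,x'$, uniformly on pairs at distance bounded away from zero. It satisfies $\Psi_{xx'}\le(1-c)\Psi_{xx}$ whenever $x\neq x'$.*

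*(b) Let $T\le e^{cd}$. For all $t\le T$ and all $x\ne x'$,*

$$|\overline\Psi^t_{xx}-\Psi^t_{xx}|\le C\sqrt{\frac{\log(Td)}d},\qquad|\overline\Psi^t_{xx'}-\Psi^t_{xx'}|\le\frac C{\|x-x'\|^4}\sqrt{\frac{\log(Td)}d}.$$

*(c) Let $\lambda\eta=1$ and $d^2\le T\le e^d$, and fix $x$. Then*

$$\max_{t\le T}|\overline\Psi^t_{xx}-\Psi^t_{xx}|\ge c\sqrt{\frac{\log T}d}.$$

*(d) The error $U_t=\sup_{x,x'}|\overline\Psi^t_{xx'}-\Psi^t_{xx'}|$ satisfies*

$$U_t\le Cd^{-2^{-t-1}}\quad(1\le t\le d),\qquad U_t\ge c\,d^{-35\cdot2^{-t}}\quad(t\ge2).$$

*In particular, $U_{t_d}\to0$ in probability if and only if $\log_2\log d-t_d\to\infty$.*

The proof is in Appendix C.1. The choice $\gamma=d/m$ has no aspect-ratio mismatch, and $\gamma=0$ is allowed when $m\ge d^2$.

By (a) and (b), SGD computes the equilibrium kernel uniformly on equal or separated pairs along every path with $t\to\infty$ and $\log t=o(d)$. By (d), it does not compute the whole kernel uniformly once $t\ge\log_2\log d$.

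### 3.3 General case

Let $r$ be the dimension of the span of the initial features, and put $D=Td+r$. Put $M=1$ if $\rho$ is piecewise constant, as it is for canonical and ReLU links. Otherwise put $M=1+\sup_x\|y_x\|_\infty$. Define the number of expanding iterations and the separation of two inputs by

$$\tau=\max_x\#\Big\{t<T:\max\big(\chi_{t,x}(s_t(x)),\,|\omega_{t,x}(s_t(x))|\big)>1-1/B\Big\},$$

$$\delta_{xx'}=\sqrt{\widetilde K_{xx}\widetilde K_{x'x'}}-|\widetilde K_{xx'}|.$$

**Theorem 2.** *Suppose Assumptions 1–4 hold. For $p\in(0,1)$ put*

$$h=l(\tau+\log D)+\log(1/p),\qquad\varepsilon=\sqrt{h/d}+\varkappa.$$

*If $M^2\sqrt{h/d}+\varkappa\le c$, then with probability at least $1-p$, for all $x,x'\in\mathbb X$ and all $1\le t\le T$, the features are nonzero and*

$$|\overline\Psi^t_{xx'}-G_{t-1}(\overline\Psi^{t-1};x,x')|\le C\varepsilon,\tag{4}$$

$$|\overline\Psi^t_{xx}-\Psi^t_{xx}|\le C\varepsilon,\qquad|\overline\Psi^t_{xx'}-\Psi^t_{xx'}|\le C\min\big\{\varepsilon/\delta_{xx'}^2,\ \varepsilon^{2^{1-t}}\big\}.\tag{5}$$

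*If $\mathbb X$ is finite, one may instead take $h=\log(|\mathbb X|D/p)$.*

The proof is in Appendix B. The update rule (4) needs no separation of the inputs.

**Notable special cases.** Take two inputs, a fixed $T\le B$, $\gamma=0$ and $\eta_t=1/\lambda$. TO's assumptions on dimensions, step sizes and data moments say that $\varkappa\to0$. Thus (5) recovers their Theorem 4, with a rate, for the activations and data considered here and nondegenerate lengths.

Our regularity assumptions are stronger than their moment assumptions. Assumption 1 covers every explicit link in their Table 1 except the canonical Poisson link.

### 3.4 Sensitivity to expansion

Since $\tau\le T$, Theorem 2 always permits a horizon proportional to $d/l$ when $M=1$, the mismatch is small and the lengths are stable. For fixed $l$, this cannot be improved without a condition on expansion.

**Proposition 3.** *Take the data (3), continuous activations satisfying Assumption 1, fixed $\lambda$ and $\gamma$, and $\hat\eta_t=\eta_t=1/\lambda$. Suppose $s_t\to s_*>0$, with $|\ell'(s_*)|<1$ and $\chi(s_*)>1$. There are $e_0,C>0$ such that no realisation satisfies (4), with right-hand side $e_0$, for all $x,x'$ and all $t\le Cd$.*

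The proof and an example with $M=1$ are in Appendix C.2. In this example the correlation map has finite slope greater than one, and the uniform update rule lasts $\Theta(d)$ iterations. For the ReLU link the slope is infinite, yet the rule lasts exponentially long. The slope of the kernel map therefore does not determine the lifetime of the rule.

## 4 Conclusion

The DEK update describes one finite run of SGD on a whole input space, with an error controlled by expansion between the jumps of the activations. For the ReLU link we obtained the optimal dependence on dimension and horizon, the existence of the equilibrium kernel, and the iteration at which approximation near the diagonal fails. We do not claim that the factor $\delta^{-2}$ or the numerical exponents in Theorem 1(d) are optimal.

## A Tools for concentration inequalities

Let $H\ge1$ and let the $W_k$ be independent. Each of the following holds with probability at least $1-2e^{-H}$ (Vershynin, 2018, Theorems 2.2.6, 2.8.1 and 4.4.5).

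- If $|W_k|\le a_k$, then $|\sum_k(W_k-\mathbb EW_k)|\le C\sqrt H\|a\|_2$.
- If $W_k$ has sub-exponential norm at most $a_k$, then $|\sum_k(W_k-\mathbb EW_k)|\le C(\sqrt H\|a\|_2+H\|a\|_\infty)$.
- An $n\times n'$ standard Gaussian matrix has operator norm at most $C(\sqrt n+\sqrt{n'}+\sqrt H)$.

Fix an iteration and two inputs. Let $v_k$ be the rows of $V_t$, and put $Y_k=1+|y_{x,k}|+|y_{x',k}|$ and $n_k=\min(Y_k,M)$.

**Lemma 4.** *Let $u_1,u_2\in\mathbb R^m$ be fixed vectors of norm at most $2B$, and let $\Pi$ project onto their span. Let $g_{ik}$ be functions of $\Pi v_k$ with $|g_{ik}|\le C(Y_k+n_k\|\Pi v_k\|)$. Put*

$$u_i^+=(1-\lambda\hat\eta)u_i+\frac{\hat\eta}{\sqrt{dm}}\sum_kg_{ik}v_k.$$

*If $1\le H\le d/M^4$, then with probability at least $1-Ce^{-H}$, for $i,j\in\{1,2\}$,*

$$\Big|\langle u_i^+,u_j^+\rangle-\langle\mathbb Eu_i^+,\mathbb Eu_j^+\rangle-\frac{\hat\eta^2}d\sum_k\mathbb E[g_{ik}g_{jk}]\Big|\le C\sqrt{H/d}.$$

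*Proof.* Let $W_k$ be $g_{ik}g_{jk}$, or a coordinate of $g_{ik}\Pi v_k$ in an orthonormal basis of the range of $\Pi$. Then $|W_k|\le CY_k^2+Cn_k^2\|\Pi v_k\|^2$. Clipping $W_k$ at $\pm CY_k^2$ leaves a remainder of sub-exponential norm at most $Cn_k^2$. We have $\sum_kY_k^4\le Cd$ and $M^2H/d\le\sqrt{H/d}$. Hence each average $d^{-1}\sum_kW_k$ is within $C\sqrt{H/d}$ of its mean, and that mean is bounded. In particular, $\Pi u_i^+$ is within $C\sqrt{H/d}$ of its mean.

Condition on all the $\Pi v_k$. The coordinates of $(u_1^+,u_2^+)$ orthogonal to the range of $\Pi$ form $m-\operatorname{rank}\Pi$ independent centred Gaussian pairs, with covariances $\hat\eta^2(dm)^{-1}\sum_kg_{ik}g_{jk}$. Thus $\mathbb Eu_i^+=\mathbb E\Pi u_i^+$. By the second inequality above and $m\ge d/B$, the inner product of the orthogonal parts is within $C\sqrt{H/d}$ of $\hat\eta^2d^{-1}\sum_kg_{ik}g_{jk}$. Add the two parts. ∎

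We use the lemma in two ways. Let $I=[1/(2B),2B]$ and $\varepsilon_1=\sqrt{H/d}+\varkappa$. Let $\phi,\phi'$ have lengths $s,s'\in I$ and correlation $z$, and let $\phi^+,\phi'^+$ be their updates under (1) for inputs $x,x'$.

First take $g_{1k}=f(y_{x,k},v_k^\top\phi)$ and $g_{2k}=f(y_{x',k},v_k^\top\phi')$. Since $f$ is affine in $y$, the deterministic expression in the lemma is (2) with the empirical parameters. Passing to nominal parameters costs $C\varkappa$. Therefore

$$|\langle\phi^+,\phi'^+\rangle-G_t(s,s',z;x,x')|\le C\varepsilon_1.\tag{6}$$

Next consider the Jacobian

$$L=(1-\lambda\hat\eta)\,\mathrm{Id}+\frac{\hat\eta}{\sqrt{dm}}\sum_k\dot f(y_{x,k},v_k^\top\phi)v_kv_k^\top$$

and a unit vector $w=a\hat\phi+w^\perp$, with $w^\perp\perp\phi$. Keep $u_1=\phi$, and take $u_2=w$ and $g_{2k}=\dot f(y_{x,k},v_k^\top\phi)\,v_k^\top w$. With empirical parameters,

$$\mathbb ELw=a\big(1-\lambda\eta+\eta\sqrt\gamma\,\mathbb E[Z^2\dot f]\big)\hat\phi+\big(1-\lambda\eta+\eta\sqrt\gamma\,\mathbb E\dot f\big)w^\perp.$$

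The averages over $k$ of $\mathbb Eg_{2k}^2$ and $\mathbb E[g_{1k}g_{2k}]$ are $a^2\mathbb E[Z^2\dot f^2]+(1-a^2)\mathbb E\dot f^2$ and $a\,\mathbb E[Zf\dot f]$. Hence

$$\|Lw\|^2\le\chi(s)+Ca^2+C\varepsilon_1,\qquad|\langle Lw,\phi^+\rangle-\ell(s)\omega(s)a|\le C\varepsilon_1.\tag{7}$$

Each of (6) and (7) fails with probability at most $Ce^{-H}$.

## B Analysis

Lemma 5 gives the regularity of the update. Lemmas 6 and 7 show how one-step errors propagate, and reduce (5) to (4). We then prove (4) with the branching cover.

**Lemma 5.** *On $I$, the functions $b$, $\ell^2$, $\chi$ and $\ell\omega$, and their first two derivatives, are bounded by $C$. The function $G_t(s,s',\cos\theta;x,x')$ is $C$-Lipschitz in $(s,s',\theta)\in I^2\times[0,\pi]$.*

*Proof.* For the first claim, change variables to $sZ$ and differentiate the Gaussian density.

For the second, it suffices to treat $\mathbb E[g_1(sZ)g_2(s'Z')]$ with $g_1,g_2\in\{\rho,\sigma\}$. These functions grow at most linearly, and

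$$|g_2(a)-g_2(a')|\le C|a-a'|+C\,\mathbf 1\{\text{a breakpoint lies between }a\text{ and }a'\}.$$

Only the indicator needs attention. If $s'$ changes by $e$, the indicator confines $Z'$ to a bounded set of Lebesgue measure at most $Ce$. Also $\mathbb E[\,|g_1(sZ)|\mid Z']\le C(1+|Z'|)$. This gives the bound in $s'$, and the bound in $s$ is symmetric.

For $\theta$, write $Z=R\cos\varphi$ and $Z'=R\cos(\varphi-\theta)$, with $\varphi$ uniform and independent of $R$. The cosine takes each value at most twice per period. If $\theta$ changes by $e$, the indicator therefore has conditional probability at most $Ce$ given $R$. Finally, $|g_1(sZ)|\le C(1+R)$. ∎

**Lemma 6.** *Let $e\le c$, $t\le T$ and $\bar s_0=s_0(x)$. Suppose the numbers $\bar s_u\ge0$ satisfy $|\bar s_{u+1}^2-\ell_{u,x}(\bar s_u)^2|\le e$ whenever $u<t$ and $\bar s_u\in I$. Then $|\bar s_u-s_u(x)|\le Ce$ for all $u\le t$.*

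*Proof.* In a fixed small neighbourhood of $s_u$, Lemma 5 gives $\ell_u\ge1/(2B)$ and $|\ell_u''|\le C$. So long as $e_u=|\bar s_u-s_u|$ is below a small constant,

$$e_{u+1}\le\Big(|\ell_u'(s_u)|+\frac1{2B}\Big)e_u+2Be.$$

At most $B$ of these factors exceed $1-1/(2B)$, and all are bounded. Thus $e_{u+1}\le Ce$, which closes the induction for small $e$. ∎

**Lemma 7.** *If (4) holds for all inputs and iterations up to $T$ with right-hand side $e\le c$, then (5) holds with $e$ in place of $\varepsilon$.*

*Proof.* Lemma 6 gives the diagonal bound. Let $z_t$ and $\bar z_t$ be the correlations of the pair under $\Psi^t$ and $\overline\Psi^t$. Put

$$F_t(z)=\frac{G_t(s_t(x),s_t(x'),z;x,x')}{s_{t+1}(x)s_{t+1}(x')}.$$

By Lemma 5,

$$z_{t+1}=F_t(z_t),\qquad|\bar z_{t+1}-F_t(\bar z_t)|\le Ce,\qquad\bar z_0=z_0.$$

Since $\arccos$ is $\frac12$-Hölder, $|\bar z_{t+1}-z_{t+1}|\le Ce+C|\bar z_t-z_t|^{1/2}$. Induction gives $|\bar z_t-z_t|\le Ce^{2^{1-t}}$, with $C$ independent of $t$.

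For the other bound we use Mehler's formula: square-integrable functions with orthonormal Hermite coefficients $(a_n)$ and $(a_n')$, evaluated at $Z$ and $Z'$, have expected product $\sum_na_na_n'z^n$. Let $(a_n)$ and $(\rho_n)$ be the coefficients of $f(\mu_x,s_t(x)\,\cdot)$ and $\rho(s_t(x)\,\cdot)$, and use primes for $x'$. Then

$$G_t=bb'z+\eta^2\sum_{n\ge0}\big(a_na_n'+\widetilde K_{xx'}\rho_n\rho_n'\big)z^n,\tag{8}$$

and $s_{t+1}(x)^2=b^2+\eta^2\sum_n a_n^2+\eta^2\widetilde K_{xx}\sum_n\rho_n^2$. By Cauchy–Schwarz, the absolute values of the coefficients in (8) sum to at most

$$s_{t+1}(x)s_{t+1}(x')-\eta^2\delta_{xx'}\,\|(\rho_n)\|_2\,\|(\rho_n')\|_2.$$

The function $s\mapsto\mathbb E\rho(sZ)^2$ is continuous and positive on $I$. So $F_t$ is holomorphic in the unit disc and $|F_t|\le1-\kappa$ on its closure, where $\kappa=c\delta_{xx'}\le1/2$.

The Schwarz–Pick lemma says that a holomorphic function $F$ on the disc with $|F|\le1$ satisfies $|F'(z)|\le(1-|F(z)|^2)/(1-|z|^2)$. Apply it to $F_t/(1-\kappa)$. It follows that $F_t$ contracts the metric $\mathrm d(z,z')=|\operatorname{artanh}z-\operatorname{artanh}z'|$ on $(-1,1)$ by the factor $1-\kappa$.

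If $Ce\le\kappa/2$, each one-step error has $\mathrm d$-length at most $2Ce/\kappa$. Summing a geometric series gives $|\bar z_t-z_t|\le\mathrm d(\bar z_t,z_t)\le2Ce/\kappa^2$ for $t\ge1$. Otherwise $e/\delta_{xx'}^2\ge c$, because $\delta_{xx'}\le B$, and the bound is trivial. ∎

*Proof of Theorem 2.* By Lemma 7 it suffices to prove (4). Put

$$\zeta=D^{-3},\qquad\xi=D^{-4}e^{-C_0\tau},\qquad H=C_1h.$$

The constant $C_0$ is fixed in Step 3 and depends only on $B,\rho,\sigma$. We then choose $C_1$ large, and finally the constant $c$ of the theorem small. The constants in Steps 1–4 do not otherwise depend on $C_0$ or $C_1$. The last choice makes $d$ large, $H\le d/M^4$, and $M\sqrt{H/d}+\varkappa$ as small as required.

Let $\mathbb X_0$ be the set in Assumption 3 for $\epsilon=\xi^2$, so that $\log|\mathbb X_0|\le(9+2C_0)h$. For the statement about finite $\mathbb X$, take $\mathbb X_0=\mathbb X$.

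**Step 1: the branching cover.** Call each breakpoint and each complementary interval a *piece*. Extend the restrictions of $\rho$ and $\sigma$ to piece $j$ to the real line, affinely for an interval and as constants for a breakpoint. The extensions have bounded Lipschitz derivatives. Let $f_j$ be the corresponding version of $f$. For the data values, $|\dot f_j|$ and its Lipschitz constant are at most $CM$.

A *particle* is a pair $(x_0,\phi)$ with $x_0\in\mathbb X_0$. It is *live* if $\|\phi\|\in I$. Generation zero consists of the pairs $(x_0,\psi^0_{x_0})$.

For a live particle of generation $t$, call a list of pieces $\mathbf j=(j_1,\dots,j_d)$ *admissible* if piece $j_k$ meets $[v_k^\top\phi-\zeta,v_k^\top\phi+\zeta]$ for every row $v_k$ of $V_t$. Each admissible list gives a child $(x_0,\phi^{\mathbf j})$ and a matrix:

$$\phi^{\mathbf j}=(1-\lambda\hat\eta_t)\phi+\frac{\hat\eta_t}{\sqrt{dm}}\sum_kf_{j_k}(y_{x_0,k},v_k^\top\phi)v_k,$$

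$$L^{\mathbf j}=(1-\lambda\hat\eta_t)\,\mathrm{Id}+\frac{\hat\eta_t}{\sqrt{dm}}\sum_k\dot f_{j_k}(y_{x_0,k},v_k^\top\phi)v_kv_k^\top.$$

Particles that are not live have no children. Generation $t$ is determined by $V_0,\dots,V_{t-1}$.

Call row $k$ *ambiguous* for the particle if $v_k^\top\phi$ is within $\zeta$ of a breakpoint. Given the past, rows are ambiguous independently, each with probability at most $C\zeta$. Any other row admits exactly one piece. A particle thus has at most $(1+C\zeta)^d$ children in expectation. Every generation up to $T$ has expected size at most

$$|\mathbb X_0|(1+C\zeta)^{dT}\le2|\mathbb X_0|.$$

By Markov's inequality, with probability at least $1-p/4$ all generations before $T$ have size at most $N=8D|\mathbb X_0|/p$.

**Step 2: concentration on the cover.** Let $E_t$ be the span of the initial features and the rows of $V_0,\dots,V_{t-1}$. It contains all features and particles of generation $t$, and $\dim E_t\le D$. Give it an orthonormal basis by Gram–Schmidt.

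Consider a particle of generation $t$ whose line of descent has matrices $L_0,\dots,L_{t-1}$. Its *test vectors* are the vectors $L_{t-1}\cdots L_u\mathbf e$, where $0\le u\le t$ and $\mathbf e$ is a basis vector of $E_u$. For $t<T$ there are at most $D^2$ of them, and they are determined by the past.

For each $t<T$ we require the following.

1. Inequality (6) holds for every pair of live particles, and (7) holds for every live particle and each of its normalised nonzero test vectors.
2. Every live particle has at most $H/\log d$ ambiguous rows, and $\sum_{k\text{ ambiguous}}(v_k^\top w)^2\le CH\|w\|^2$ for each of its test vectors $w$.
3. We have $\|V_t\|\le C\sqrt m$ and $\|V_t|_{E_t}\|\le C\sqrt D$.

Given the past, each individual requirement fails with probability at most $Ce^{-H}$. For items 1 and 3 this is Appendix A. For item 2, the probability of at least $n$ ambiguous rows is at most $(Cd\zeta)^n\le d^{-n}$. On those rows $|v_k^\top\hat\phi|\le C$, while the Gaussians $v_k^\top w^\perp$ are independent of which rows are ambiguous. The sub-exponential inequality then bounds the sum.

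A union bound over generations of size at most $N$ costs $CN^2D^3e^{-H}$, which is at most $p/2$ for large $C_1$. From now on we work on the resulting event, of probability at least $1-p$.

A child differs from the exact update of its parent only through ambiguous rows. On those rows all the functions $f_j$ are bounded by $C\sqrt{\log d}$. Items 2 and 3 give

$$\|\phi^{\mathbf j}-\phi^+\|\le C\sqrt{H/d},\qquad\|(L^{\mathbf j}-L)w\|\le CM\sqrt{H/d}\,\|w\|\tag{9}$$

for each test vector $w$. Hence (6) also holds with children in place of exact updates. By Lemma 6, every line of descent satisfies

$$\big|\|\phi_t\|-s_t(x_0)\big|\le C\varepsilon_1.\tag{10}$$

In particular, every particle is live.

**Step 3: products of Jacobians.** Fix a line of descent. Write $\chi_t,\omega_t$ for the expansion rates at $s_t(x_0)$. For a test vector $w$ of generation $t$, put $a=\langle w,\hat\phi_t\rangle$. By (7), (9), (10) and Lemma 5,

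$$\|L_tw\|^2\le(\chi_t+\varepsilon_2)\|w\|^2+C_2a^2,\qquad\langle L_tw,\hat\phi_{t+1}\rangle^2\le\omega_t^2a^2+\varepsilon_2\|w\|^2,$$

where $C_2\ge1$ is a constant and $\varepsilon_2=C(M\sqrt{H/d}+\varkappa)$.

Let $\nu=1/(BC_2)$ and $q_t(w)=\nu\|w\|^2+\langle w,\hat\phi_t\rangle^2$. We may assume $2\varepsilon_2\le\nu/B$. Then

$$q_{t+1}(L_tw)\le(\chi_t+1/B)\,\nu\|w\|^2+(\omega_t^2+1/B)\,a^2.$$

This is at most $q_t(w)$ at all but at most $\tau$ iterations. At every iteration it is at most $e^{C_0}q_t(w)$, for a constant $C_0$ that we now fix. Applying this to each basis vector of $E_u$ gives

$$\big\|L_{t-1}\cdots L_u|_{E_u}\big\|\le C\sqrt D\,e^{C_0\tau}\qquad(0\le u\le t\le T).\tag{11}$$

**Step 4: every input follows a line of descent.** Let $x$ be within $\xi^2$ of $x_0\in\mathbb X_0$ in the sense of Assumption 3. We construct a line of descent from $x_0$ such that $\Delta_t=\psi_x^t-\phi_t$ satisfies

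$$\|\Delta_t\|\le\xi\qquad(t\le T).\tag{12}$$

Initially $\Delta_0\in E_0$ and $\|\Delta_0\|\le\xi^2$. Suppose the line has been constructed up to $t<T$. Since $\Delta_t\in E_t$, we have $\|V_t\Delta_t\|\le C\sqrt D\,\xi\le\zeta$. The list of pieces containing the coordinates of $V_t\psi_x^t$ is therefore admissible for $\phi_t$. Choose the corresponding child.

The feature and the child are computed with the same functions $f_{j_k}$. By Taylor's theorem, $\Delta_{t+1}=L_t\Delta_t+R_t$, where $R_t$ lies in the row space of $V_t$, and hence in $E_{t+1}$. Moreover,

$$\|R_t\|\le\frac C{\sqrt d}\Big(\|y_x-y_{x_0}\|\,(1+\|V_t\psi_x^t\|)+M\|V_t\Delta_t\|^2\Big)\le CD\xi^2.$$

Unrolling the recursion and using (11),

$$\|\Delta_{t+1}\|\le C\sqrt D\,e^{C_0\tau}(1+CTD)\,\xi^2\le CD^{-3/2}\xi\le\xi.$$

This proves (12).

**Step 5: transfer to all pairs.** Given $x,x'$, take lines of descent satisfying (12), with roots $x_0,x_0'$. The two lines satisfy (6) at every step. By (10) and (12), the true feature lengths lie in $I$.

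Replacing the particles by the true features changes lengths, angles and inner products by at most $C\xi$. Replacing $x_0,x_0'$ by $x,x'$ changes the nominal data moments by at most $2\varkappa+C\xi^2$. Lemma 5 now gives (4), since $\xi\le\varepsilon$ and $\varepsilon_1\le C\varepsilon$. ∎

## C Examples

### C.1 The ReLU link

*Proof of Theorem 1.* We first verify the assumptions. With probability tending to one, the rows $Q_k$ of $Q$ satisfy

$$\max_k\|Q_k\|^2\le C\log d,\qquad\sum_k\|Q_k\|^4\le Cd,\qquad\|Q\|\le C\sqrt d.$$

These give Assumptions 2 and 3 for large $d$, with $r=l$. They also make the empirical data moments $C$-Lipschitz in the inputs. The sub-exponential inequality on a $1/d$-net then gives $\varkappa\le C\sqrt{\log d/d}$, with probability tending to one.

Since $f(y,a)=\mathbf 1\{a>0\}(y-a)$ for $a\neq0$, the number $\ell(s)$ is the norm in $\mathbb R\oplus L^2$ of

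$$\Big(\frac{\eta\sqrt\gamma}{2\pi},\ \eta\,\mathsf y\,\mathbf 1\{Z>0\}\Big)+s\Big(1-\lambda\eta-\frac{\eta\sqrt\gamma}2,\ -\eta\,\mathrm{ReLU}(Z)\Big).$$

The coefficient of $s$ has norm $\sqrt\chi$. Thus $|\ell'|\le\sqrt\chi$ and $\ell(s)/s\to\sqrt\chi$ as $s\to\infty$. Also $\ell^2\ge\eta^2\widetilde K_{xx}/2$, where $\widetilde K_{xx}=\frac12-\frac1{2\pi}$.

The lengths do not depend on $x$, and they converge geometrically to some $s_*>0$. As $\omega=\ell'$, for a suitable $B$ Assumption 4 holds for every $T$, with $\tau=0$ and $M=1$.

Finally, $J\ge0$, $J(0)=\pi$ and $J'(\theta)=-(\pi-\theta)\sin\theta$. Hence

$$\delta_{xx'}=\min\Big\{\frac12-K_{xx'},\ \frac12-\frac1\pi+K_{xx'}\Big\}\ge c\|x-x'\|^2.$$

**Part (a).** The diagonal converges to $s_*^2$. For $x\ne x'$, Lemma 5 shows that the maps $F_t$ in Lemma 7 converge uniformly on $[-1,1]$, at rate $C\chi^{t/2}$. The limit map has a fixed point $z_*$ with $|z_*|\le1-\kappa$. For $t\ge1$,

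$$\mathrm d(z_{t+1},z_*)\le(1-\kappa)\,\mathrm d(z_t,z_*)+C\chi^{t/2}/\kappa.$$

So $z_t\to z_*$, uniformly when $\kappa$ is bounded below.

On the event $Z>0>Z'$, which has probability $\arccos(z_t)/(2\pi)$, the factor $f(\mathsf y',s_tZ')$ vanishes. Therefore

$$2s_{t+1}^2(1-z_{t+1})\ge\eta^2\,\mathbb E\big(f(\mathsf y,s_tZ)-f(\mathsf y',s_tZ')\big)^2\ge\eta^2\widetilde K_{xx}\frac{\arccos z_t}{2\pi}.$$

It follows that $1-z_{t+1}\ge c_0\sqrt{1-z_t}$ for a constant $c_0\in(0,1]$. By induction,

$$1-z_t\ge c_0^2\big(\|x-x'\|^2/2\big)^{2^{-t}}.\tag{13}$$

Letting $t\to\infty$ gives $z_*\le1-c_0^2$.

**Part (b).** Apply Theorem 2 with $p=1/d$.

**Part (c).** Put $\beta=\sqrt{\log T/(2d)}$ and $e_t=|\overline\Psi^t_{xx}-s_t^2|$. At the single input $x$, the mismatch is $O(d^{-1/2})$ in probability. We may therefore condition on data for which it is $o(\beta)$.

Condition also on the past, and suppose $e_t\le c_1\beta$ for a small constant $c_1$. Let $\mathbb P'$ be the law of $V_t$ with density

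$$\prod_k\big(1-\beta\operatorname{sign}(v_k^\top\psi_x^t)\big)$$

relative to the Gaussian law $\mathbb P$. As $\lambda\eta=1$, the next feature is $\eta(dm)^{-1/2}\sum_kW_k$, where $W_k=f(y_{x,k},v_k^\top\psi_x^t)v_k$.

The vector $W_k$ vanishes when $v_k^\top\psi_x^t<0$. Under $\mathbb P'$ these vectors remain independent, and their first and second moments are multiplied by $1-\beta$. Hence

$$\begin{aligned}\mathbb E'\|\psi_x^{t+1}\|^2&\le\frac{(1-\beta)\eta^2}{dm}\Big(\Big\|\sum_k\mathbb EW_k\Big\|^2+\sum_k\mathbb E\|W_k\|^2\Big)\\&=(1-\beta)\,\ell(\|\psi_x^t\|)^2+o(\beta)\ \le\ (1-\beta/2)\,s_{t+1}^2,\end{aligned}$$

where the last step uses that $c_1$ is small.

By Markov's inequality, $\|\psi_x^{t+1}\|^2<(1-\beta/4)s_{t+1}^2$ has $\mathbb P'$-probability at least $\beta/4$. For small $c_1$, this event implies $e_{t+1}>c_1\beta$. The density has second moment $(1+\beta^2)^d\le\sqrt T$. By Cauchy–Schwarz, the event has $\mathbb P$-probability at least $\beta^2/(16\sqrt T)$. Iterating over $t$,

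$$\mathbb P\Big(\max_{t\le T}e_t\le c_1\beta\Big)\le\exp\Big(-\frac{\sqrt T\log T}{32d}\Big),$$

which tends to zero because $T\ge d^2$.

**Part (d).** Apply Theorem 2 with $T=d$ and $p=1/d$. Then $\varepsilon\le d^{-1/4}$ for large $d$, and (5) gives the upper bound.

For the lower bound, use the cover in that proof, for which $D=d^2+l$ and $\xi=D^{-4}$. Fix one root $x_0$. With probability at least $1-CTd\zeta=1-o(1)$, its line of descent meets no ambiguous row before $T$. On this event and the event of Step 2, its descendants form a single path, equal to $(\psi^t_{x_0})_{t\le T}$.

Choose $x$ with $\|x-x_0\|=\xi^2/d$. Since $\|Q\|\le C\sqrt d$, Step 4 applies and gives

$$\|\psi_x^t-\psi_{x_0}^t\|^2\le\xi^2\le d^{-16}\qquad(t\le d).$$

But $\|x-x_0\|^2/2\ge d^{-35}$ for large $d$. By (13), the DEK assigns this pair squared distance at least $c\,d^{-35\cdot2^{-t}}$. For $t\ge2$, this is at least $c\,d^{-35/4}$, which dominates $d^{-16}$. The two squared distances differ by at most $4U_t$. This proves the lower bound for $2\le t\le d$.

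For $t>d$, take $n=2^{2^t}$ equally spaced points on a great circle. Every pair has $\|x-x'\|^2/2\ge n^{-2}$, so $1-z_t\ge c_0^2/4$ by (13). If $U_t$ were below a small constant, their features would have bounded norms and pairwise distances bounded below. These features lie in a space of dimension at most $l+td\le2t^2$. Comparing volumes would give $2^{2^t}\le C^{2t^2}$, which is false for large $d$. Hence $U_t\ge c$ for every $t>d$.

The two bounds show that $U_{t_d}\to0$ in probability exactly when $2^{-t_d}\log d\to\infty$. ∎

### C.2 Continuous expanding activations

*Proof of Proposition 3.* Suppose (4) holds with right-hand side $e_0$ up to time $T$. The hypotheses give Assumption 4 with $B$ independent of $T$. By Lemma 6, all feature lengths are within $Ce_0$ of $s_t$.

Let $F_*(z)=G(s_*,s_*,z;x,x)/s_*^2$. By (8), its coefficients are nonnegative and sum to one. The activations are Lipschitz, so Gaussian integration by parts gives

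$$b(s)=s(1-\lambda\eta+\eta\sqrt\gamma\,\mathbb E\dot f).$$

Also, a Lipschitz function $g$ with Hermite coefficients $(g_n)$ satisfies $\sum_nng_n^2=\mathbb Eg'(Z)^2$. Together these identities give $F_*'(1)=\chi(s_*)>1$.

Fix $1<\chi_2<\chi_1<\chi(s_*)$. For all sufficiently small $u_*>0$,

$$1-F_*(1-u)\ge\chi_1\min(u,u_*)\qquad(0\le u\le1).$$

For a pair of inputs put $u_t=1-|\bar z_t|$. An orthogonal pair has $\delta_{xx'}\ge c$, so the proof of Lemma 7 gives $u_t\ge c-Ce_0$ for $t\ge1$. Choose $u_*$, and then $e_0$, so that this is at least $u_*$.

Since $\mu_x$ and $\widetilde K_{xx}$ are constant, (8) gives $|G(s,s,z;x,x')|\le G(s,s,|z|;x,x)$. By Lemma 5, every pair therefore satisfies

$$u_{t+1}\ge\chi_1\min(u_t,u_*)-C\big(e_0+|s_t-s_*|+|s_{t+1}-s_*|\big).$$

For small $e_0$ and a fixed large $t_0$, it follows that

$$t_0\le t<T,\quad u_t\ge u_*/9\quad\Longrightarrow\quad u_{t+1}\ge\chi_2\min(u_t,u_*).$$

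Now $\sqrt{u_t}=2^{-1/2}\min_\pm\|\hat\psi_x^t\pm\hat\psi_{x'}^t\|$ is a continuous pseudometric on the inputs. Put $\Delta=\sqrt{u_*}$. After $t_0$, a pair at distance at least $\Delta/3$ stays at least that far apart. It is at distance at least $\Delta$ after $k=\lceil\log9/\log\chi_2\rceil$ further steps.

Consider an arc whose endpoints are at distance at least $\Delta$. From each endpoint, follow the arc until the distance from that endpoint first equals $\Delta/3$. By the triangle inequality, the two resulting subarcs are at distance at least $\Delta/3$ from each other, and they remain so. After $k$ steps, each has endpoints at distance at least $\Delta$, so the construction can be repeated.

Start at time $t_0$ with an arc joining an orthogonal pair. Whenever $t_0+jk\le T$, we obtain $2^j$ normalised features with pairwise distances at least $\Delta/3$. Since $\lambda\eta=1$, they lie in the row space of the latest $V_t$, which has dimension at most $d$. Comparing volumes gives $2^j\le(1+6/\Delta)^d$. Hence $T\le Cd$. ∎

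**An example.** Take $\rho=1$, the logistic function $\sigma$, and $\gamma=0$. Then

$$\lambda^2\ell(s)^2=\mathbb E(\mathsf y-\tfrac12)^2+\mathbb E\big(\sigma(sZ)-\tfrac12\big)^2.$$

The function $\ell$ is increasing and bounded. Since $\sigma-\frac12$ is odd and is concave on $[0,\infty)$, the ratio $\ell(s)/s$ has strictly negative derivative. Thus the lengths converge to a unique $s_*>0$, with $0\le\ell'(s_*)<1$.

As $\lambda\to0$, the length $s_*$ has order $1/\lambda$, and so does $\chi(s_*)=\lambda^{-2}\mathbb E\sigma'(s_*Z)^2$. Proposition 3 therefore applies for all sufficiently small $\lambda$.
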